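# A Short Proof of False Discovery Rate Control for the Skeleton Learned with the PC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learned network is reported as a scientific finding, one wants only a small share of its edges to be false. Li and Wang (2009) placed a step-up multiple testing procedure inside the PC algorithm and proved that the false discovery rate (FDR) of the resulting skeleton is asymptotically at most a prescribed level. Their proof compares the algorithm with a second, virtual algorithm and then quotes the two theorems of Benjamini and Yekutieli. In this paper, we give a short proof from the definitions. A count of the surviving edges bounds the proportion of false ones, and one telescoping sum bounds its expectation. The proof covers both versions of the algorithm, the one for arbitrary dependency and the one for positive dependency. It also extends to tests that are valid only asymptotically.

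**Keywords:** Bayesian networks, false discovery rate, PC algorithm, skeleton, step-up procedure

## 1. Introduction

A Bayesian network describes the conditional independences among random variables with a directed acyclic graph (DAG). In studies of gene regulation or brain connectivity, the graph is itself the result, and each edge is a claim that may be wrong. The false discovery rate (FDR) of Benjamini and Hochberg (1995) measures the expected share of wrong claims.

The PC algorithm (see Spirtes et al., 2001) learns the skeleton of the DAG by testing conditional independence at a fixed level, which need not keep the FDR low. The $\text{PC}_{\text{fdr}}$-skeleton algorithm of Li and Wang (2009) instead records the largest $p$-value found for each edge and repeatedly applies a step-up procedure to these records. Their main theorem states that the FDR is asymptotically at most the chosen level. Standard FDR theorems do not apply directly, because early deletions determine which tests are run later. Liu et al. (2012) extended the algorithm to use prior knowledge.

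Two-stage methods finish the search first and correct for multiplicity afterwards (Tsamardinos and Brown, 2008; Armen and Tsamardinos, 2014; Strobl et al., 2019). Their analyses assume that the tests make no type II errors and then invoke an existing FDR theorem. More recently, Bortolato and Roma (2026) controlled the FDR of the skeleton with e-values, provided that a fixed separating set is tested for each non-adjacent pair. Jahn et al. (2026) obtained a bound under weak faithfulness conditions, with an additive term for the failure of a preliminary search. These results concern other algorithms, and we know of no shorter proof of Li and Wang's theorem than their own.

For a fixed list of $p$-values, short proofs of FDR control are available. Blanchard and Roquain (2008) isolated *self-consistency*, the property that each rejected $p$-value is below a threshold determined by the number of rejections. Sarkar (2002, 2008) expanded the FDR in successive differences that change sign only once. Wang (2022) collected elementary proofs of the two theorems of Benjamini and Yekutieli (2001). Appending those proofs to Li and Wang's argument makes it self-contained, but leaves all of its comparison machinery in place.

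In this paper, we remove that machinery. From Li and Wang we keep the observation that a surviving false edge must have been tested against a true separating set, as long as no true edge is lost. We join it to self-consistency and to Sarkar's expansion by a one-line count. The ingredients are therefore known, and our contribution is the shorter route through them. Every step is proved here.

Section 2 describes the algorithm and states the theorems. Section 3 compares the two proofs, and Section 4 concludes. Appendix A contains the whole proof, and Appendix B treats $p$-values that are not exactly uniform.

## 2. FDR Control in the PC Algorithm

We first fix the notation, then describe the separating sets, the step-up procedure and the algorithm, and finally state the results.

### 2.1 Notations and Preliminaries

| Symbol | Meaning |
|---|---|
| $V$, $N$ | the vertex set and its size, $N\ge2$ |
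| $H$ | the number $N(N-1)/2$ of unordered vertex pairs $e=a\sim b$ |
| $T$ | the pairs adjacent in the true DAG $G_{true}$ |
| $F$ | the pairs not adjacent in $G_{true}$ |
| $R$ | the edges returned by the algorithm |
| $m$ | the sample size |
| $p_{a\perp b\mid C}$ | the $p$-value for $X_a\perp X_b\mid X_C$, defined whether or not the algorithm computes it |

A set $C\subseteq V\setminus\{a,b\}$ *blocks* a chain between $a$ and $b$ at an interior vertex $v$ in either of two cases:

- the arrows do not meet head-to-head at $v$, and $v\in C$;
- the arrows meet head-to-head at $v$, and neither $v$ nor any descendant of $v$ is in $C$.

The set *d-separates* $a$ and $b$ if it blocks every chain between them. Adjacent vertices are thus never d-separated. For a distribution *faithful* to the DAG, $X_a\perp X_b\mid X_C$ holds exactly when $C$ d-separates $a$ and $b$.

### 2.2 Separating Sets

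The PC search rests on a classical fact (see Spirtes et al., 2001), whose proof we include in Appendix A.

**Proposition 1** *Two non-adjacent vertices of a DAG are d-separated by a set of neighbors of one of them.*

For each $e\in F$, fix any such set $C_e$ in $G_{true}$. Write $e=a\sim b$ so that $C_e$ consists of neighbors of $a$, and put

$$U_e=p_{a\perp b\mid C_e},\qquad U=(U_e)_{e\in F}.$$

Each $U_e$ is the $p$-value of a true hypothesis. As Li and Wang do, we take it to be uniform on $[0,1]$. Appendix B relaxes this convention.

### 2.3 False Discovery Rate

The FDR of the output is

$$\mathrm{FDR}=\mathbb E\left[\frac{|R\setminus T|}{\max(|R|,1)}\right].$$

Fix a level $q\in(0,1)$ and put $c=q/H^*$. The constant $H^*$ is chosen in one of the two ways of Benjamini and Yekutieli (2001).

- **Arbitrary dependency:** $H^*=H(1+1/2+\cdots+1/H)$.
- **Positive regression dependency:** $H^*=H$. Here $P(U\in D\mid U_e=u)$ is required to be non-decreasing in $u$, for every $e\in F$ and every increasing Borel set $D$. A set is *increasing* if raising coordinates never moves a point out of it.

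---

**Algorithm 1** FDR-stepup

1. Sort the $H$ input values as $p_{(1)}\le\cdots\le p_{(H)}$.
2. Starting from $i=H$, lower $i$ until $i=0$ or $p_{(i)}\le ci$.
3. *Keep* the pairs with the first $i$ values and *discard* the others.

---

By construction,

$$\text{a kept value is at most } ci,\quad\text{and a discarded value } p_{(j)} \text{ exceeds } cj\ge c(i+1). \tag{1}$$

### 2.4 PC Algorithm with FDR

---

**Algorithm 2** $\text{PC}_{\text{fdr}}$-skeleton (Li and Wang, 2009)

1. Begin with the complete graph, depth $d=0$, and a record $p^{max}_e=-1$ for each pair $e$.
2. For each ordered pair $(a,b)$ of currently adjacent vertices, and each set $C$ of $d$ current neighbors of $a$ other than $b$, do the following as long as $a\sim b$ remains in the graph.
   - Compute $p_{a\perp b\mid C}$, and raise $p^{max}_{a\sim b}$ to this value if it is larger.
   - If the record was raised and no record equals $-1$, call Algorithm 1 on all $H$ records and delete the discarded pairs from the graph.
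3. Increase $d$ by one. Return to step 2 if, for some adjacent ordered pair $(a,b)$, vertex $a$ has at least $d$ neighbors other than $b$. Otherwise output the remaining edges $R$.

---

The heuristic variant, $\text{PC}_{\text{fdr}*}$-skeleton, passes to Algorithm 1 only the records of undeleted edges, with $H$ and $H^*$ reduced accordingly.

### 2.5 Asymptotic Performance

The assumptions are those of Li and Wang.

(A1) The data distribution is faithful to $G_{true}$.

(A2) $N$ does not depend on $m$.

(A3) At any fixed significance level, the test of a false conditional independence rejects with probability tending to one as $m\to\infty$.

The following are their two theorems, of which the second is the main one.

**Theorem 1** *Under (A1)–(A3), both the $\text{PC}_{\text{fdr}}$-skeleton algorithm and its heuristic variant satisfy*

$$\lim_{m\to\infty}P(T\subseteq R)=1.$$

**Theorem 2** *Under (A1)–(A3), and in either case of Section 2.3, the $\text{PC}_{\text{fdr}}$-skeleton algorithm satisfies*

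$$\mathrm{FDR}\le\frac{|F|}{H}\,q+P(T\not\subseteq R) \tag{2}$$

*for every $m$, and consequently*

$$\limsup_{m\to\infty}\mathrm{FDR}\le q.$$

The two cases add no assumption to the original theorem. Li and Wang make the choice of $H^*$ subject to the dependency condition in step 2 of their step-up procedure. For $H^*=H$, their proof needs positive regression dependency of a vector that contains $U$ as a subvector, and this implies the condition in Section 2.3.

Some condition is unavoidable when $H^*=H$. Suppose that $T$ is empty and every test of a pair $e$ returns $U_e$. Then the FDR is the probability that Algorithm 1 applied to $U$ keeps anything, which can exceed $q$ for dependent uniform variables (Hommel, 1983).

## 3. Comparison with the Original Proof

Table 1 sets the two proofs side by side.

| Task | Li and Wang (2009) | This paper |
|---|---|---|
| Retaining the true edges | Their Lemmas 1 and 2 and Corollary 1 | A value at most $c$ is never discarded |
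| Handling repeated deletions | Nested rejection sets, from their Lemma 3 and Corollary 2 | Inspection of the last call |
| Passing from the records to $U$ | A virtual algorithm on a hybrid vector, and an inclusion of outputs from their Lemma 3 | An integer is at most the maximum of a set containing it |
| Bounding the expectation | Two theorems of Benjamini and Yekutieli, quoted | One telescoping sum, proved |
| Taking the limit | Conditional expectations and upper limits for two algorithms | Inequality (2) |

Table 1: The steps of the two proofs.

The main saving is in the third row. When no true edge is lost, the proportion of false edges is $1-|T|/|R|$, as Li and Wang also note. It is therefore enough to bound the *number* of surviving edges, and there is no need to determine which ones they are. Our bound is the integer $K$ in Eq. (3), and $|R|\le K$ follows from its definition as a maximum.

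This integer is all that remains of the virtual algorithm. It corresponds to giving the true edges $p$-value zero, a familiar device in multiple testing (see Finner et al., 2009). It is needed only for positive dependency: under arbitrary dependency, the same proof works with $|R|$ in place of $K$.

## 4. Conclusions and Discussions

We have proved the FDR guarantee of the $\text{PC}_{\text{fdr}}$-skeleton algorithm from one fact about its output and one integral inequality. The proof does not depend on the order in which the pairs and conditioning sets of a given depth are visited.

Assumptions (A2) and (A3) serve only to make the last term of (2) vanish. The guarantee therefore holds for growing graphs whenever all true edges are retained with probability tending to one. Like the original theorem, ours makes no claim about edge directions or about the FDR of the heuristic variant.

## Appendix A. Proof of Theorems

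Besides the notation of Section 2, we use the functions

$$\varphi_0(u)=0,\qquad \varphi_k(u)=\frac{\mathbf 1\{u\le ck\}}{k}\quad(k=1,\dots,H).$$

**Proof of Proposition 1**
By acyclicity, we can name the vertices so that $b$ is not a descendant of $a$. Let $C$ be the set of parents of $a$. A chain from $a$ to $b$ that starts with an arrow into $a$ is blocked at its second vertex. A chain that starts with an arrow out of $a$ cannot point forward all the way to $b$, so it has a first head-to-head vertex. That vertex descends from $a$, so neither it nor any of its descendants is in $C$, and the chain is blocked there. ■

**Proof of Theorem 1**
By (1), an edge is deleted only if one of its $p$-values exceeds $c$. This also holds for the heuristic variant, since shortening the list only increases $q/H^*$. Hence

$$P(T\not\subseteq R)\le\sum_{(a,b):\,a\sim b\in T}\ \sum_{C\subseteq V\setminus\{a,b\}}P(p_{a\perp b\mid C}>c).$$

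By (A2), the number of terms and the level $c$ are fixed. Every hypothesis in the sum is false by (A1), so every term tends to zero by (A3). ■

**Lemma 1** *If $T\subseteq R$, then $U_e\le c|R|$ for every $e\in R\setminus T$.*

**Proof**
Depth zero tests every pair, so Algorithm 1 is called, and its last call sees the final records. Suppose that this call keeps $i$ pairs. Their records are at most $ci$, and were so at every earlier call because records only rise. Every earlier call therefore stopped at an index at least $i$ and, by (1), discarded none of these pairs. Thus they are exactly the pairs in $R$, and $p^{max}_e\le c|R|$ for all $e\in R$.

Now let $e=a\sim b\in R\setminus T$. Since $e\in R$ and $T\subseteq R$, vertex $b$ and all vertices of $C_e$ stay adjacent to $a$ throughout. The search therefore reaches depth $|C_e|$ and computes $U_e$, so $U_e\le p^{max}_e$. ■

The next statement is a special case of Lemma 3.2 of Blanchard and Roquain (2008). We prove it by the method of Sarkar (2002, 2008).

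**Lemma 2** *Let $0<c\le 1/H$, let $W$ be uniform on $[0,1]$, and let $K$ be a random variable with values in $\{0,\dots,H\}$. Then $\mathbb E\,\varphi_K(W)\le c(1+1/2+\cdots+1/H)$. If each function $g_k(u)=P(K\ge k\mid W=u)$ is non-increasing, then $\mathbb E\,\varphi_K(W)\le c$.*

**Proof**
Put $\Delta_k=\varphi_k-\varphi_{k-1}$. Then $\varphi_K=\sum_{k=1}^H\mathbf 1\{K\ge k\}\Delta_k$, so

$$\mathbb E\,\varphi_K(W)=\sum_{k=1}^H\int_0^1 g_k(u)\,\Delta_k(u)\,du.$$

The function $\Delta_k$ is negative on $(0,c(k-1)]$, equals $1/k$ on $(c(k-1),ck]$, and vanishes beyond. Since $0\le g_k\le1$, the $k$th integral is at most $c/k$. This gives the first bound.

If $g_k$ is non-increasing and $k\ge2$, the same signs give $g_k(u)\Delta_k(u)\le g_k(c(k-1))\,\Delta_k(u)$. The right side integrates to zero, because $\varphi_k$ and $\varphi_{k-1}$ both integrate to $c$. Only the term $k=1$ can then be positive, and it is at most $c$. ■

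**Proof of Theorem 2**
Let $n_k$ be the number of pairs $e\in F$ with $U_e\le ck$, and let

$$K=\max\{k\in\{0,\dots,H\}:\ k-|T|\le n_k\}. \tag{3}$$

The set contains $0$, so $K$ is well defined. If $T\subseteq R$, the set also contains $|R|$, by Lemma 1. If in addition $R\neq\emptyset$, then $1\le|R|\le K$ and

$$\frac{|R\setminus T|}{|R|}=1-\frac{|T|}{|R|}\le1-\frac{|T|}{K}\le\frac{n_K}{K}=\sum_{e\in F}\varphi_K(U_e).$$

The proportion of false edges is zero when $R=\emptyset$ and never exceeds one. Hence

$$\mathrm{FDR}\le\sum_{e\in F}\mathbb E\,\varphi_K(U_e)+P(T\not\subseteq R). \tag{4}$$

Under arbitrary dependency, Lemma 2 bounds each summand by $c(1+1/2+\cdots+1/H)=q/H$.

Under positive regression dependency, note that $K$ is a non-increasing function of $U$. The event $\{K<k\}$ is thus of the form $\{U\in D\}$ with $D$ increasing, so $P(K\ge k\mid U_e=u)$ is non-increasing in $u$. Lemma 2 bounds each summand by $c=q/H$.

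This proves (2) in both cases, and Theorem 1 gives the limit. ■

## Appendix B. Statistical Tests with Non-uniform p-values

Discrete tests and tests based on limiting distributions do not give exactly uniform $p$-values. The following extension covers them. It is not used in Appendix A.

**Corollary 1** *The limit in Theorem 2 remains valid if uniformity is replaced by*

$$\limsup_{m\to\infty}P(U_e\le t)\le t\qquad\text{for all } e\in F \text{ and } t\in(0,1).$$

*Inequality (2) remains valid for any $m$ at which $P(U_e\le t)\le t$ for all such $e$ and $t$.*

**Proof**
Neither Theorem 1 nor (4) used uniformity. Fix $\lambda\in(1,1/q)$ and $e\in F$, and let $\Psi$ be the distribution function of $U_e$. For large $m$, we have $\Psi(ck)\le\lambda ck$ for $k=1,\dots,H$.

Realize the joint law of $(U_e,K)$ as follows: draw a uniform $W$, set $U_e=\Psi^{-1}(W)$ with $\Psi^{-1}$ the quantile function, and draw $K$ from its conditional law given $U_e$. Then $U_e\le ck$ implies $W\le\lambda ck$. Since $\Psi^{-1}$ is non-decreasing, $P(K\ge k\mid W=w)$ is non-increasing whenever $P(K\ge k\mid U_e=u)$ is.

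Lemma 2, with $\lambda c$ in place of $c$, now gives $\mathbb E\,\varphi_K(U_e)\le\lambda q/H$ in both cases. By (4) and Theorem 1, $\limsup_{m\to\infty}\mathrm{FDR}\le\lambda q$, and we let $\lambda$ decrease to one. For the second assertion, use the same argument with $\lambda=1$. ■
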